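# The Round Complexity of Predictor-Corrector Learning with Limited Model Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictor-corrector framework PicCoLO speeds up policy learning with a predictive model of the next gradient. Because that gradient depends on the policy about to be chosen, its Prediction Step is a fixed-point problem. With an exact model, solving this problem gives zero regret in one round. We ask how much of this benefit remains when the number of model calls is limited. For $\mu$-strongly convex losses with an $L$-Lipschitz gradient field and a model with error $\delta$, we prove that average regret $\epsilon$ takes

$$\Theta\!\left(\frac{L}{\mu+\epsilon}\,\log\Big(2+\frac{\min\{\mu,\ \delta^2/L\}}{\epsilon}\Big)\right)$$

rounds in high dimension. A model therefore removes the logarithm from the model-free rate as soon as $\delta^2\le L\epsilon$, and it can do no more. The upper bound uses polynomially many model calls. The main lower bound holds for an exact model and $\exp(c(d/N)^{1/3})$ calls, where $d$ is the dimension and $N$ the number of rounds.

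## 1 Introduction

Running a policy on a physical system is expensive, while querying a simulator is comparatively cheap. Online imitation learning (IL) gives a clean setting in which to measure the exchange rate. Each deployment is one round of online learning, and policy performance is bounded through regret (Ross et al., 2011). Since the environment is the same in every round, a model can predict the losses (Cheng et al., 2019b).

PicCoLO (Cheng et al., 2019a) updates the policy with a predicted gradient and then corrects it with the observed error. The prediction is circular: the gradient depends on the new policy, which depends on the prediction. Cheng et al. offer two remedies. One calls the model once, at the current iterate. The other solves for a fixed point, and a few iterations toward it clearly improve their experiments. This raises a question. *How many real rounds can additional model calls save?*

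Existing results do not settle this. Finding one fixed point takes exponentially many queries (Hirsch et al., 1989), and related hardness is known for dynamic regret and performative stability (Cheng et al., 2020; Anagnostides et al., 2026). Low static regret, however, only requires a good *mixture* of policies, and such mixtures can be computed efficiently (Zhang et al., 2025; Farina & Perdomo, 2026a). Lower bounds from convex optimization (Nemirovski & Yudin, 1983; Farina & Perdomo, 2026b) count all gradient evaluations, so they say nothing about rounds once an exact model is available. Closest in spirit are hardness results for sparse equilibria in games (Foster et al., 2023; Anagnostides et al., 2024). These do not determine the dependence on smoothness, which is what optimistic methods exploit.

In this paper, we determine the number of rounds up to absolute constants. There are three consequences.

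- For convex losses and an exact model, one model call per round is already optimal.
- For strongly convex losses and an exact model, there is a threshold at $N\asymp L/\mu$. Below it, average regret is $\Omega(L/N)$. Above it, model calls alone can make the regret arbitrarily small.
- A model with error $\sqrt{L\epsilon}$ is as useful as an exact one.

The upper bound replaces the fixed point with a distribution over simulated iterates. The lower bound uses a Lipschitz field whose values are nonnegative combinations of exponentially many hidden directions, so that a few deployments cannot cancel one another.

## 2 Problem Definition

Let $\Pi$ be the Euclidean unit ball in $\mathbb R^d$. Deploying $\pi_n\in\Pi$ in round $n$ produces the loss $l(\pi_n,\cdot)$. In IL, $l(x,u)=\mathbb E_{d_x}\mathbb E_u[\bar c]$ is the imitation loss of policy $u$ on the states visited by policy $x$. The learner observes $F(\pi_n)$, where

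$$F(x)=\nabla_u\, l(x,u)\big|_{u=x}.$$

It can also query a predictive model $\Phi:\Pi\to\mathbb R^d$.

**Assumption 1.** Each $l(x,\cdot)$ is differentiable and $\mu$-strongly convex. Both $F$ and $\Phi$ are $L$-Lipschitz, and $\|F(x)-\Phi(x)\|\le\delta$ on $\Pi$.

We allow $\mu=0$, and we do not assume that $F$ is monotone. Throughout, $0\le\mu\le L/4$ and $0<\epsilon\le L/4$, and we write

$$\nu=\mu+\epsilon,\qquad \kappa=L/\nu,\qquad \Delta=\min\{\mu,\ \delta^2/L\}.$$

An *$(N,m)$-learner* plays $N$ rounds and makes at most $m$ model calls, in any order. It knows the parameters, may randomize, and has unlimited computation otherwise. At the end it chooses weights $w_n\ge0$ that sum to one. Its weighted average regret is

$$\mathcal R=\max_{u\in\Pi}\sum_{n=1}^N w_n\big[l(\pi_n,\pi_n)-l(\pi_n,u)\big].$$

Choosing the weights last only strengthens the lower bounds. Algorithm 1 fixes them in advance.

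## 3 Predictor-Corrector Learning with Plans

### 3.1 The Idea

Our basic operation is one-call PicCoLO with a constant step size, which is the forward-backward-forward method of Tseng (2000). Let $H$ be an $L'$-Lipschitz field, let $\eta=1/(3L')$, and let $\mathrm{proj}$ denote projection onto $\Pi$. Starting from $\hat x_1\in\Pi$, the operation $\texttt{run}(H,L',\hat x_1,K)$ performs, for $k=1,\dots,K$,

$$x_k=\mathrm{proj}\big(\hat x_k-\eta H(\hat x_k)\big),\qquad \hat x_{k+1}=\mathrm{proj}\big(x_k-\eta(H(x_k)-H(\hat x_k))\big).$$

The vector $\omega_k=(\hat x_k-x_k)/\eta-H(\hat x_k)$ is normal to $\Pi$ at $x_k$, meaning that $\langle\omega_k,x_k-u\rangle\ge0$ for all $u\in\Pi$.

A *plan* is a finitely supported distribution over such pairs $(x,\omega)$. The operation returns the uniform plan on the pairs $(x_k,\omega_k)$. We write $H^+=H(x)+\omega$ and $\mathrm{mean}(P)=\mathbb E_P[x]$.

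**Lemma 1.** *The plan $P=\texttt{run}(H,L',\hat x_1,K)$ satisfies, for all $u\in\Pi$,*

$$\mathbb E_P\Big[\langle H^+,x-u\rangle+\frac{\|H^+\|^2}{12L'}\Big]\le\frac{3L'}{2K}\|u-\hat x_1\|^2 .$$

This is the standard extragradient estimate (Tseng, 2000; Nemirovski, 2004), with the squared term retained. We will subsample a long plan, as in Maurey's empirical method (Pisier, 1981). Drawing $N$ policies costs about $\mathbb E\|H^+\|^2/(\nu N)$ in regret. Once $N\gtrsim\kappa$, the squared term pays this cost in full.

### 3.2 The Algorithm

Set $N_1=\lceil\kappa\rceil$, $K_1=\lceil3L/\epsilon\rceil$, $K_2=\lceil12\kappa\rceil$, $J=\lceil\log_2(1+25\Delta/\epsilon)\rceil$ and $N_3=\lceil144\kappa\rceil$. Every evaluation of $F$ counts as a round.

**Algorithm 1.**

1. *Predict and correct.* If $\delta^2/L>\mu$, set $P=\texttt{run}(F,L,0,K_2)$ and $a=\mathrm{mean}(P)$, and go to Stage 2. Otherwise set $a_1=0$ and repeat for $n=1,\dots,N_1$:
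   - **Prediction.** Let $H_n(x)=\Phi(x)+\frac{\nu(n-1)}8(x-a_n)$ and $P_n=\texttt{run}(H_n,2L,0,K_1)$.
   - **Data collection.** Deploy $\pi_n\sim P_n$ and compute $e_n=F(\pi_n)-\Phi(\pi_n)$.
   - **Correction.** Set $a_{n+1}=\mathrm{mean}(P_n)-\frac{8}{\nu(n+1)}e_n$.

   Let $P$ be the mixture of the $P_n$ with weights proportional to $n$, and let $a=a_{N_1+1}$.
2. *Refine.* Repeat $J$ times: compute $P'=\texttt{run}(F,L,\mathrm{proj}(a),K_2)$, then set $P\leftarrow(P+P')/2$ and $a\leftarrow\mathrm{mean}(P')$.
3. *Deploy.* Deploy $N_3$ independent samples from $P$. Give each weight $1/N_3$, and give earlier rounds weight zero.

Stage 1 uses one real round per simulated plan and reduces the effect of model error to $O(\delta^2/L)$. Each pass of Stage 2 halves what remains. If $\delta=0$, then $e_n=0$ is known in advance and $J=0$. Only the $N_3$ uniformly weighted rounds are then needed.

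## 4 Theoretical Analysis

### 4.1 Convergence Properties

**Theorem 1.** *Under Assumption 1, in every dimension, Algorithm 1 achieves $\mathbb E[\mathcal R]\le3\epsilon$ with $O(\kappa\log(2+\Delta/\epsilon))$ rounds and $O(\kappa L/\epsilon)$ model calls.*

The proof is in Appendix A.

### 4.2 Lower Bounds

Our main result shows that the factor $\kappa$ survives even an exact model.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $d\ge CN\log^3(m+N+1)$, then for every $(N,m)$-learner there is an instance satisfying Assumption 1 with $\Phi=F$ on which*

$$\mathcal R\ \ge\ \frac{L}{10^4N}-\frac\mu2,$$

*both in expectation and with probability at least $0.99$.*

The logarithm is also necessary. To show this, we adapt the usual chain construction for strongly monotone problems (e.g., Ibrahim et al., 2020) so that it fits within the model error.

**Theorem 3.** *Let $\Delta>0$ and fix $N$. For all sufficiently large $d$, every $m$, and every $(N,m)$-learner, some instance satisfying Assumption 1 has*

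$$\mathbb E[\mathcal R]\ge\frac{\Delta}{20}\,e^{-8\mu N/L}.$$

The proofs are in Appendices B and C. Both use losses of the form

$$l(x,u)=\langle S(x),u\rangle+\frac\mu2\|u\|^2,\qquad F(x)=\mu x+S(x).\tag{1}$$

These are two-step IL problems. Policy $x$ plays action $x$ at both steps, and the first action leads to the state $s=S(x)$. The second action $u$ costs $2\langle s,u\rangle+\mu\|u\|^2$, and the expert minimizes this cost. Averaging the expert's advantage over the two steps gives (1), up to a term independent of $u$. In Theorem 2, a model call is thus one step of the true dynamics.

**Corollary 1.** *Fix a budget $m\ge C'\kappa L/\epsilon$, where $C'$ is a large absolute constant.*

1. *In all sufficiently high dimensions, guaranteeing $\mathbb E[\mathcal R]\le\epsilon$ takes $\Theta(\kappa\log(2+\Delta/\epsilon))$ rounds.*
2. *If $\delta=0$, then in every dimension it takes $O(\min\{\kappa,d\})$ and $\Omega(\min\{\kappa,\ d/\log^3(m+d+1)\})$ rounds.*

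*Proof.* For the upper bound in part 1, apply Theorem 1 with $\epsilon/3$. Theorem 2 forces $N\ge10^{-4}\kappa$. When $\Delta>20\epsilon$, Theorem 3 also forces $N\ge\frac\kappa8\log\frac{\Delta}{20\epsilon}$.

In part 2, only the bound $O(d)$ needs a further argument. Lemma 1, applied to the model, gives a plan with $\mathbb E_P\langle F(x),x-u\rangle\le\epsilon$ for all $u\in\Pi$. By Carathéodory's theorem, $d+2$ reweighted points reproduce the mean of $(F(x),\langle F(x),x\rangle)$. Deploy those points. ∎

### 4.3 Comparison

| Method | Rounds, in big-O | Model access |
|---|---|---|
| Model-free extragradient | $\kappa\log(2+\mu/\epsilon)$ | none |
| PicCoLO, one call | $L/\epsilon+\delta^2/\epsilon^2$ | one call per round |
| PicCoLO, fixed point | $1+\delta^2/\epsilon^2$ | fixed-point oracle |
| Algorithm 1 | $\kappa\log(2+\Delta/\epsilon)$ | $O(\kappa L/\epsilon)$ calls |

The PicCoLO rows follow from Theorem 1 of Cheng et al. (2019a) with a tuned constant step size, and use only convexity. Theorem 2 shows that no implementation with polynomially many calls attains the third row in general. For $\mu=\delta=0$, it matches the second row.

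For $\mu=0$ and losses (1), the condition $\mathcal R\le\epsilon$ says that the mixture solves an $\epsilon$-expected variational inequality (Zhang et al., 2025). Corollary 1 therefore also identifies the smallest support such a solution can be guaranteed to have with polynomially many queries. It is $\min\{L/\epsilon,d\}$, up to logarithmic factors in the second term, although a one-point solution always exists.

## 5 Conclusion

With limited model calls, a predictive model saves at most a logarithmic factor in worst-case rounds, and a moderately accurate model already saves all of it.

Our analysis concerns noise-free feedback, Euclidean geometry, and regret on the policies actually deployed. It does not restrict a learner that returns a large mixture without deploying it. Theorem 2 also needs a field that is not a gradient. If $\Phi=F=\nabla f$, gradient descent in the model finds a single policy with small regret. There is thus no conflict with the experiments of Cheng et al. (2019a), which use gradient models. We do not know whether the exponent $1/3$ in the call budget can be improved.

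## Appendix A: Proof of Theorem 1

**Proof of Lemma 1.** Put $G_k=H(x_k)+\omega_k$ and $z_k=\hat x_k-x_k$. Then $\hat x_{k+1}=\mathrm{proj}(\hat x_k-\eta G_k)$ and $\|z_k-\eta G_k\|\le\|z_k\|/3$. In particular, $\eta\|G_k\|\le\frac43\|z_k\|$. Hence

$$\begin{aligned}\|\hat x_{k+1}-u\|^2&\le\|\hat x_k-u\|^2-2\eta\langle G_k,x_k-u\rangle-\|z_k\|^2+\|z_k-\eta G_k\|^2\\&\le\|\hat x_k-u\|^2-2\eta\langle G_k,x_k-u\rangle-\tfrac12\eta^2\|G_k\|^2.\end{aligned}$$

Sum over $k$ and divide by $2\eta K$. ∎

We track the algorithm with the following quantities, which the learner need not know:

$$\Psi_P(u)=\mathbb E_P\Big[\langle F^+,x-u\rangle-\frac\nu4\|x-u\|^2+\frac{\|F^+\|^2}{72L}\Big],$$

$$D(P,a)=\max_{u\in\Pi}\Big\{\Psi_P(u)+\frac\nu8\|u-a\|^2\Big\}.$$

**Lemma 2.** *A pass of Stage 2 replaces $D$ by a value at most $D/2$.*

*Proof.* Let $b=\mathrm{mean}(P')$. Lemma 1 and Jensen's inequality give

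$$\Psi_{P'}(u)\le\frac\nu8\|u-a\|^2-\frac\nu4\|u-b\|^2.\tag{2}$$

Average this with $\Psi_P(u)\le D(P,a)-\frac\nu8\|u-a\|^2$. ∎

**Lemma 3.** *After Stage 1, $\mathbb E[D(P,a)]\le\epsilon+25\Delta$.*

*Proof.* If $\delta^2/L>\mu$, then (2) with starting point $0$ gives $D\le\nu/8\le\epsilon+\Delta$.

Otherwise $\Delta=\delta^2/L$. Define

$$e=F-\Phi,\qquad b_n=\mathrm{mean}(P_n),\qquad \Lambda_n=\frac{\nu n(n+1)}8,\qquad \lambda_n=\frac{\Lambda_{n-1}}n\le\frac L8.$$

The field $H_n$ is $2L$-Lipschitz, and $F^+=H_n^+-\lambda_n(x-a_n)+e(x)$. Therefore

$$\frac{\|F^+\|^2}{72L}\le\frac{\|H_n^+\|^2}{24L}+\frac{\lambda_n}2\|x-a_n\|^2+\frac{\delta^2}{24L}.$$

Combine this with Lemma 1 and the identity

$$-2\langle x-a_n,x-u\rangle=\|u-a_n\|^2-\|x-u\|^2-\|x-a_n\|^2.$$

Writing $\epsilon'=\epsilon+\delta^2/(24L)$ and using $\Lambda_n-\Lambda_{n-1}=\nu n/4$, we obtain

$$n\Psi_{P_n}(u)\le n\epsilon'+\frac{\Lambda_{n-1}}2\|u-a_n\|^2-\frac{\nu n}8\|u-b_n\|^2+\mathbb E_{P_n}\Big[n\langle e(x),x-u\rangle-\frac{\Lambda_n}2\|x-u\|^2\Big].$$

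Split $x-u=(x-b_n)+(b_n-u)$ in the last expectation. The first part contributes at most $n^2\delta^2/(2\Lambda_n)$. With $\xi_n=e_n-\mathbb E_{P_n}[e]$, the second part equals

$$n\langle\xi_n,u-b_n\rangle+\frac{n^2\|e_n\|^2}{2\Lambda_n}-\frac{\Lambda_n}2\|u-a_{n+1}\|^2,$$

because $a_{n+1}=b_n-ne_n/\Lambda_n$. Now sum over $n$ and use $n^2/\Lambda_n\le8/\nu$. With $W=N_1(N_1+1)/2$, this gives

$$W\,D(P,a)\le W\epsilon'+\frac{8N_1\delta^2}\nu+\max_{u\in\mathbb R^d}Z_{N_1}(u),$$

where

$$Z_n(u)=\sum_{k\le n}k\Big[\langle\xi_k,u-b_k\rangle-\frac\nu8\|u-b_k\|^2\Big].$$

The quadratic $Z_{n-1}(u)-\frac{\nu n}8\|u-b_n\|^2$ has Hessian $-\Lambda_nI$. Its maximizer $u_n$ is determined before $\pi_n$ is drawn. Completing the square,

$$\max Z_n\le\max Z_{n-1}+n\langle\xi_n,u_n-b_n\rangle+\frac{n^2\|\xi_n\|^2}{2\Lambda_n}.$$

Given the past, $\xi_n$ has mean zero and second moment at most $\delta^2$. Thus $\mathbb E\max Z_{N_1}\le4N_1\delta^2/\nu$, and

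$$\mathbb E[D]\le\epsilon'+\frac{24\delta^2}{\nu(N_1+1)}\le\epsilon+\frac{25\delta^2}L.\qquad∎$$

**Lemma 4.** *Conditionally on $(P,a)$, Stage 3 gives $\mathbb E[\mathcal R]\le D(P,a)+2\epsilon$.*

*Proof.* Let $\hat{\mathbb E}$ denote the average over the $N_3$ samples, and set $g(u)=\langle F^+,x-u\rangle-\frac\nu2\|x-u\|^2$. Strong convexity, normality of $\omega$, and $\|x-u\|\le2$ give

$$\mathcal R\le\max_{u\in\Pi}\hat{\mathbb E}g(u)+2\epsilon.$$

Let $b=\mathrm{mean}(P)$, $v=\mathbb E_P\|x-b\|^2$ and $Y=\nu x-F^+$. For $u\in\Pi$,

$$\mathbb E_Pg(u)\le D-\frac{\mathbb E_P\|F^+\|^2}{72L}-\frac\nu4\big(v+\|u-b\|^2\big),$$

$$(\hat{\mathbb E}-\mathbb E_P)g(u)=(\hat{\mathbb E}-\mathbb E_P)g(b)+\big\langle(\hat{\mathbb E}-\mathbb E_P)Y,\ u-b\big\rangle.$$

The term at $b$ has mean zero. The inner product minus $\frac\nu4\|u-b\|^2$ is at most $\|(\hat{\mathbb E}-\mathbb E_P)Y\|^2/\nu$. The expectation of this last quantity is at most

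$$\frac{2\,\mathbb E_P\|F^+\|^2+2\nu^2v}{\nu N_3}\le\frac{\mathbb E_P\|F^+\|^2}{72L}+\frac{\nu v}4,$$

which the remaining negative terms cancel. ∎

By Lemmas 2 and 3, $\mathbb E[D]\le\epsilon$ after Stage 2. Lemma 4 then gives $\mathbb E[\mathcal R]\le3\epsilon$. The algorithm uses at most $N_1+2K_2(J+1)+N_3$ rounds and $2N_1K_1$ model calls. This proves Theorem 1.

## Appendix B: Proof of Theorem 2

### B.1 Hiding a Chain

We first recall the standard hiding argument (e.g., Carmon et al., 2020). Call $f:\mathbb R^M\to\mathbb R^M$ a *$\sigma$-chain* if the following holds for every $t$. Whenever $|\xi_j|\le\sigma$ for all $j\ge t$, the vector $f(\xi)$ equals $f(\xi_1,\dots,\xi_{t-1},0,\dots,0)$ and is supported on $\{1,\dots,t\}$.

**Lemma 5.** *Let $V=[v_1,\dots,v_M]\in\mathbb R^{d\times M}$ have independent $\mathcal N(0,1/d)$ entries, or let it be a uniformly random orthonormal frame with $M\le d/2$. Suppose an algorithm makes at most $M$ queries $x_1,x_2,\ldots\in\Pi$ to the map $x\mapsto Vf(V^\top x)$, where $f$ is a $\sigma$-chain. With probability at least $1-2M^2e^{-d\sigma^2/4}$, we have $|\langle v_j,x_t\rangle|\le\sigma$ for all $t$ and all $j\ge t$.*

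*Proof.* Consider a modified run in which the coordinates $j\ge t$ of $V^\top x_t$ are set to zero before $f$ is applied. Its $t$-th answer depends only on $x_t$ and $v_1,\dots,v_t$. Thus $x_t$ depends only on $v_1,\dots,v_{t-1}$ and the algorithm's coins.

Given these, each $v_j$ with $j\ge t$ is either Gaussian or uniform on the unit sphere of a subspace of dimension at least $d/2$. In both cases, $\Pr(|\langle v_j,x_t\rangle|>\sigma)\le2e^{-d\sigma^2/4}$. Take a union bound. Outside the resulting bad event, the true and modified runs coincide by induction. ∎

### B.2 A Lipschitz Selection Rule

Think of $y_j$ as the progress made in direction $j$. We need to select directions in which little progress has been made. The selection must be nearly sparse, and its Lipschitz constant must not grow with the length of the chain.

**Lemma 6.** *Let $M=2^h-1$. There is a map $\phi:\mathbb R_{\ge0}^{M-1}\to\mathbb R_{\ge0}^M$ such that:*

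1. *$\phi$ is $20$-Lipschitz in the Euclidean norm;*
2. *$\|\phi(y)\|_2=1$ and $\|\phi(y)\|_1\le h$;*
3. *$\sum_{j<M}\phi_j(y)\,y_j\le1$;*
4. *$|\mathrm{supp}\,\phi(y)|\le2|\mathrm{supp}\,y|+1$;*
5. *if $y_j=0$ for all $j\ge t$, then $\mathrm{supp}\,\phi(y)\subseteq\{1,\dots,t\}$.*

The first step below is in the spirit of Lipschitz maps without approximate fixed points in infinite dimension (Benyamini & Sternfeld, 1983). The second takes the common ancestor of a random pair, a device used for private interior points by Bun et al. (2015).

*Proof.* **Step 1: shift the tail.** Put $y_0=1$ and $t_j=\|(y_j,\dots,y_{M-1})\|$, with $t_M=0$. For $1\le j\le M$, define

$$c_j=\min\{y_{j-1},1\},\qquad s_j=(1-t_j)_+,\qquad \psi_j=c_js_j.$$

Let $k\ge1$ be the first index with $t_k\le\frac12$. Then

$$\|\psi\|^2\ge\tfrac14\sum_{j\ge k}c_j^2\ge\tfrac14\min\{1,t_{k-1}^2\}\ge\tfrac1{16}.$$

Next take two inputs $y,y'$. Let $i$ be the first index with $\min\{t_i,t_i'\}<1$, and assume by symmetry that $t_i<1$. Both $\psi_j$ and $\psi_j'$ vanish for $j<i$. Moreover,

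$$\sum_{j\ge i}c_j^2\le1+t_i^2\le2,\qquad |s_j-s_j'|\le\|y-y'\|.$$

Writing $\psi_j-\psi_j'=c_j(s_j-s_j')+(c_j-c_j')s_j'$ gives $\|\psi-\psi'\|\le(\sqrt2+1)\|y-y'\|$. Normalization is $4$-Lipschitz on vectors of norm at least $1/4$. Hence $\hat\psi=\psi/\|\psi\|$ is $10$-Lipschitz.

**Step 2: concentrate the mass.** For $i,j\in\{1,\dots,M\}$, let $i\wedge j$ be the integer between them, inclusive, that is divisible by the largest power of two. It is unique, because a multiple of $2^{k+1}$ lies between any two odd multiples of $2^k$. Let $p_j=\hat\psi_j^2$, which is a probability vector, and define

$$\phi_v=\Big(\sum_{(i,j):\ i\wedge j=v}p_ip_j\Big)^{1/2}.$$

The numbers $\phi_v$ are the norms of the blocks in a fixed partition of the entries of $\hat\psi\otimes\hat\psi$. Therefore $\|\phi\|_2=1$ and

$$\|\phi-\phi'\|\le\|\hat\psi\otimes\hat\psi-\hat\psi'\otimes\hat\psi'\|\le2\|\hat\psi-\hat\psi'\|.$$

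This proves item 1.

Suppose $v$ is an odd multiple of $2^k$ and $i\wedge j=v$. Then $i$ and $j$ both lie in the open interval $(v-2^k,v+2^k)$. So $\phi_v$ is at most the $p$-mass of that interval. For each $k\in\{0,\dots,h-1\}$, these intervals are disjoint. Summing proves item 2.

Let $i_1<\dots<i_r$ be the support of $p$. Then $\phi$ is supported in $[i_1,i_r]$, and $t_{i_1}<1$. Cauchy–Schwarz gives item 3.

Finally, $p_j>0$ requires $j=1$ or $y_{j-1}>0$. This gives item 5 and $r\le|\mathrm{supp}\,y|+1$. For $a<b$, the integer $i_a\wedge i_b$ equals $i_c\wedge i_{c+1}$ for some $c$. Hence $|\mathrm{supp}\,\phi|\le2r-1$, which is item 4. ∎

### B.3 The Hard Instance

Set

$$h=\lceil\log_2(m+N+1)\rceil,\quad M=2^h-1,\quad \tau=\frac1{10\sqrt N},\quad \sigma=\frac\tau h,\quad s=\frac{25}{\sigma^2}=2500Nh^2.$$

Let $V$ be Gaussian as in Lemma 5. Define

$$y_j(x)=\frac{(\langle v_j,x\rangle-\sigma)_+}{\tau}\quad(j<M),\qquad T(x)=V\phi(y(x)).$$

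We use (1) with $S=-\rho T$, $\rho=L\tau/160$, and $\Phi=F$.

**Two likely events.** The singular values of a $d\times k$ matrix with independent $\mathcal N(0,1/d)$ entries, $k\le d$, lie within $\sqrt{k/d}+t$ of $1$ with probability at least $1-2e^{-dt^2/2}$ (Davidson & Szarek, 2001). If $d\ge16s$, a union bound shows that

$$\tfrac12\|z\|\le\|Vz\|\le2\|z\|\quad\text{for all $s$-sparse }z,\tag{3}$$

except with probability $2M^se^{-d/32}$.

Rounds and model calls together make at most $M$ queries. By item 5 of Lemma 6, Lemma 5 applies and gives

$$\langle v_M,\pi_n\rangle\le\sigma\quad\text{for all }n,\tag{4}$$

except with probability $2M^2e^{-d/(400Nh^2)}$.

When $d$ is at least a large constant times $Nh^3$, the two failure probabilities sum to at most $2^{-h}/100\le1/(100N)$. We can therefore fix a matrix $V$ that satisfies (3) and for which (4) holds with probability at least $1-1/(100N)$ over the learner's coins.

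**The instance is admissible.** For $x\in\Pi$, fewer than $4/\sigma^2$ coordinates of $y(x)$ are nonzero. Otherwise a set $I$ of exactly that many would have $\|V_I^\top x\|>2$, contradicting (3).

Applying (3) to the union of two such supports shows that $y$ is $(2/\tau)$-Lipschitz. By item 4, the difference $\phi(y(x))-\phi(y(x'))$ is $s$-sparse. So $T$ is $(80/\tau)$-Lipschitz and $\|T\|\le2$. The Lipschitz constant of $F$ is thus at most $\mu+L/2\le L$.

**Each deployed policy gains little.** On the event (4), items 2 and 3 give

$$\langle T(\pi_n),\pi_n\rangle=\sum_j\phi_j\langle v_j,\pi_n\rangle\le\tau\sum_{j<M}\phi_jy_j+\sigma\|\phi\|_1\le2\tau.\tag{5}$$

**The gradients cannot cancel.** For any weights, let $z=\sum_nw_n\phi(y(\pi_n))$. The vectors $\phi(y(\pi_n))$ are nonnegative and have unit norm. Hence

$$\|z\|_2^2\ge\sum_nw_n^2\ge\frac1N=(10\tau)^2,\qquad \|z\|_1\le h.$$

Following Candès et al. (2006), sort the coordinates of $z$ in decreasing order and split them into blocks $z^{(0)},z^{(1)},\dots$ of size $s$. Then $\|z^{(k+1)}\|_2\le\|z^{(k)}\|_1/\sqrt s$, and so $\sum_{k\ge1}\|z^{(k)}\|_2\le h/\sqrt s=\tau/5$. By (3),

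$$\Big\|\sum_nw_nT(\pi_n)\Big\|=\|Vz\|\ge\frac12\Big(10\tau-\frac\tau5\Big)-\frac{2\tau}5\ge4\tau.\tag{6}$$

**The regret.** Take the comparator $u=Vz/\|Vz\|$. On the event (4), inequalities (5) and (6) yield

$$\mathcal R\ge4\rho\tau-2\rho\tau-\frac\mu2=\frac L{8000N}-\frac\mu2.$$

Off this event, the comparator $0$ gives $\mathcal R\ge-2\rho\ge-L/800$. Therefore

$$\mathbb E[\mathcal R]\ge\frac{0.99L}{8000N}-\frac L{80000N}-\frac\mu2\ge\frac L{10^4N}-\frac\mu2.\qquad∎$$

## Appendix C: Proof of Theorem 3

Since $\Delta>0$, we have $\mu>0$. Set

$$\beta=\frac L4\ge\mu,\qquad \alpha=\sqrt{\Delta/\beta},\qquad q=\frac\beta{\beta+\mu},\qquad M=N+\lceil\beta/\mu\rceil.$$

For $\xi\in\mathbb R^M$ and a threshold $\sigma>0$ to be chosen below, let $y_j=\mathrm{sign}(\xi_j)(|\xi_j|-\sigma)_+$. With the convention $y_0=\alpha$, define

$$r_j(y)=y_j-y_{j-1},\qquad \theta=\min\{1,\ 2\alpha/\|r(y)\|\},\qquad f(\xi)=\beta\theta\, r(y).$$

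The map $f$ is a $\sigma$-chain. It is $2\beta$-Lipschitz, and $\|f\|\le2\beta\alpha=\sqrt{L\Delta}\le\delta$.

Let $V$ be a random orthonormal frame. Use (1) with $S(x)=Vf(V^\top x)$ and $\Phi(x)=\mu x$. Assumption 1 holds, and model calls reveal nothing about $V$.

**The comparator.** Let $u_j=\alpha q^j$ for $1\le j\le M$. Then $r(u)=-(\mu/\beta)u$. We also have $\mu q^2/(1-q^2)\in[\beta/3,\beta/2]$ and $q^{M-N}\le\frac12$. Summing the geometric series gives

$$\mu\|u\|^2\le\frac\Delta2,\qquad \mu\sum_{j>N}u_j^2\ge\frac\Delta4q^{2N}.\tag{7}$$

In particular, $Vu\in\Pi$ and $\|r(u)\|\le\alpha$.

**The regret in one round.** For $x\in\Pi$ and $\xi=V^\top x$, we have $\|x\|\ge\|y\|$ and $\|\xi-y\|\le\sigma\sqrt M$. Hence

$$l(x,x)-l(x,Vu)\ge A(y)-\delta\sigma\sqrt M,$$

where $A(y)=\frac\mu2(\|y\|^2-\|u\|^2)+\beta\theta\langle r(y),y-u\rangle$.

Summation by parts gives $\langle r(y)-r(u),y-u\rangle\ge\frac12\|r(y)-r(u)\|^2$. Substituting this and $r(u)=-(\mu/\beta)u$,

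$$A(y)\ge\frac\mu2\|y-\theta u\|^2-\frac\mu2(1-\theta)^2\|u\|^2+\frac{\beta\theta}2\|r(y)-r(u)\|^2.$$

On the event of Lemma 5, every deployed policy has $y_j=0$ for $j>N$. There are two cases.

- If $\theta=1$, then (7) gives $A(y)\ge\frac\Delta8q^{2N}$.
- If $\theta<1$, then $\|r(y)\|>2\alpha$, so $\|r(y)-r(u)\|\ge\|r(y)\|/2$. The last term is at least $\beta\alpha^2/2=\Delta/2$, and (7) gives $A(y)\ge\Delta/4$.

Choose $\sigma$ so that $\delta\sigma\sqrt M\le\frac\Delta{40}q^{2N}$. On this event, $\mathcal R\ge\frac\Delta{10}q^{2N}$ for all weights. Off it, the comparator $0$ gives $\mathcal R\ge-\delta$.

The failure probability tends to zero as $d$ grows, and $q^{2N}\ge e^{-8\mu N/L}$. For large $d$, averaging over $V$ therefore yields a fixed instance with $\mathbb E[\mathcal R]\ge\frac\Delta{20}e^{-8\mu N/L}$. ∎

## References

- Anagnostides, I., Chauhan, R., Panageas, I., Sandholm, T., and Yan, J. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.
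- Anagnostides, I., Kalavasis, A., and Sandholm, T. Computational lower bounds for regret minimization in normal-form games. arXiv:2411.01721, 2024.
- Benyamini, Y. and Sternfeld, Y. Spheres in infinite-dimensional normed spaces are Lipschitz contractible. *Proc. AMS*, 1983.
- Bun, M., Nissim, K., Stemmer, U., and Vadhan, S. Differentially private release and learning of threshold functions. *FOCS*, 2015.
- Candès, E., Romberg, J., and Tao, T. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 2006.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Programming*, 2020.
- Cheng, C.-A., Yan, X., Ratliff, N., and Boots, B. Predictor-corrector policy optimization. *ICML*, 2019a.
- Cheng, C.-A., Yan, X., Theodorou, E., and Boots, B. Accelerating imitation learning with predictive models. *AISTATS*, 2019b.
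- Cheng, C.-A., Lee, J., Goldberg, K., and Boots, B. Online learning with continuous variations: Dynamic regret and reductions. *AISTATS*, 2020.
- Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- Farina, G. and Perdomo, J. C. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026a.
- Farina, G. and Perdomo, J. C. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026b.
- Foster, D., Golowich, N., and Kakade, S. Hardness of independent learning and sparse equilibrium computation in Markov games. *ICML*, 2023.
- Hirsch, M., Papadimitriou, C., and Vavasis, S. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
- Ibrahim, A., Azizian, W., Gidel, G., and Mitliagkas, I. Linear lower bounds and conditioning of differentiable games. *ICML*, 2020.
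- Nemirovski, A. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- Ross, S., Gordon, G., and Bagnell, D. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.
- Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.*, 2000.
- Zhang, B. H., Anagnostides, I., Tewolde, E., Berker, R. E., Farina, G., Conitzer, V., and Sandholm, T. Expected variational inequalities. *ICML*, 2025.
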